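\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Cycles and Chaos against a Settled Opponent\\
under Bayesian Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the classical replicator equation an eliminated strategy ceases to matter, so dominance arguments can be iterated. Under the Bayesian (log-linear) replicator equation, Ruiz-Serra, Ay and Harr\'e showed that the first round of dominance is inverted. Here we ask about the second round: once the opponent has settled on a pure strategy, does the agent settle too? It need not. The eliminated strategies store the agent's past log-probabilities and feed them back, so that the agent plays against itself under a second-order law. For a two-action agent facing $m\ge3$ actions, we determine the fate of every interior orbit in an open, full-measure set of games. The opponent always settles, and a piecewise-linear function of one variable sorts the games into four classes. In two of them the agent cycles for ever from a set of priors of positive measure, and in one it does so from almost every prior. This happens even in dominance-solvable games with identical payoffs. Three actions suffice for chaos. We construct dominance-solvable $3\times4$ games, both common-interest and zero-sum, in which the opponent settles from every interior prior, whilst suitable priors make the agent's play at regularly spaced times follow any prescribed binary sequence.
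\end{abstract}

\maketitle

\section{Introduction}

Elimination arguments in game theory proceed in rounds: discard a strategy, examine the smaller game, and repeat. The classical replicator equation respects this procedure, because a strategy of vanishing probability drops out of every expected payoff. Ruiz-Serra, Ay and Harr\'e~\cite{RAH} studied the Bayesian variant, in which log-evidence replaces expected payoff, and found that it runs the first round backwards: a strictly dominant strategy disappears. This paper asks what happens next. When the opponent has settled on a pure strategy, one might expect the agent to settle on its worst reply. Instead it can oscillate for ever, driven by the strategies that the opponent has abandoned. Section~\ref{sec:settled} derives the second-order equation that governs the agent, and shows that every non-degenerate equation of this form arises in a dominance-solvable game. Section~\ref{sec:two} classifies almost all games in which one agent has two actions and the other has more. Section~\ref{sec:chaos} constructs chaotic orbits with three actions.

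Formally, Agents A and B have $n\ge2$ and $m\ge2$ actions and mixed strategies $x$ and $y$. Their payoff matrices $A\in\R^{n\times m}$ and $B\in\R^{m\times n}$ are each written from the owner's side. We write $A_k$ for the $k$-th \emph{column} of $A$ and $B_k$ for the $k$-th \emph{row} of $B$, so that both refer to B's action $k$. The game is of \emph{common interest} if $B=A^\top$ and \emph{zero-sum} if $B=-A^\top$. With the log-linear fitness of Ay and Erb~\cite{AE}, the dynamics of Ref.~\onlinecite{RAH} are
\begin{equation}\label{eq:rep}
\begin{aligned}
\dot x_i&=x_i\big((A\ln y)_i-x^\top A\ln y\big),\\
\dot y_k&=y_k\big((B\ln x)_k-y^\top B\ln x\big).
\end{aligned}
\end{equation}
Let $\equiv$ denote equality of vectors up to a multiple of $\one$, and of matrices up to a gauge term $\one c^\top$. Then \eqref{eq:rep} reads
\begin{equation}\label{eq:log}
\tfrac{d}{dt}\ln x\equiv A\ln y,\qquad \tfrac{d}{dt}\ln y\equiv B\ln x .
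\end{equation}
In log-odds coordinates this field is globally Lipschitz and has zero divergence, so the flow is complete and preserves volume. All orbits below are interior, and their initial states are called \emph{priors}. An agent \emph{settles} on an action if the probability of that action tends to one.

\subsection{Dominance and Its Iteration}

Under the linear (expected-utility) model, iteratively strictly dominated strategies die out along every interior orbit~\cite{SZ,HS}. In a dominance-solvable game both agents therefore settle. Other revision protocols can keep dominated strategies alive~\cite{HSa,MV}. In those models, too, payoffs are continuous in the mixed strategies, so an action of vanishing probability has a vanishing effect on them.

The logarithm removes this continuity. Ref.~\onlinecite{RAH} proves that \eqref{eq:rep} reverses pure-strategy dominance in every bimatrix game, classifies the $2\times2$ games, and leaves the classification of larger games open. It does not examine the influence of a strategy after its elimination, which is the subject of this paper.

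\section{Play against a Settled Opponent}\label{sec:settled}

\subsection{Cumulative Surprisal}

Define A's \emph{cumulative surprisal} by
\[
U(t)=U(0)-\int_0^t\ln x\,ds,\qquad L=\sum_iU_i,
\]
where $U(0)$ is any positive vector. Since $\prod_ix_i\le n^{-n}$, we have $\dot L\ge n\ln n$. A \emph{worst reply} to $p\in\R^n_{\ge0}$ is an action $j$ that minimises $B_jp$. The vector
\[
D(p)=Bp-\big(\min\nolimits_jB_jp\big)\one
\]
records the lead of each of B's actions over a worst reply.

\begin{lemma}[The opponent's state]\label{lem:state}
Write $y(0)\propto\exp(r-BU(0))$ with $r\in\R^m$. Then for all $t\ge0$
\[
\|\ln y+D(U)\|_\infty\le\ln m+2\|r\|_\infty .
\]
If $U/L$ converges to a point with a unique worst reply $j$, then B settles on $j$ and $\ln y_j\to0$ exponentially fast.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:log} gives $y\propto\exp(r-BU)$. The logarithm of a sum of $m$ exponentials is within $\ln m$ of the largest exponent, which gives the bound. Under the further hypothesis, $(B_k-B_j)U$ grows at least linearly in $t$ for every $k\ne j$.
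\end{proof}

\subsection{Self-Play with Inertia}

For an action $j$ of B, define the \emph{self-play matrix}
\begin{equation}\label{eq:Cj}
C_j=\sum_{k\ne j}A_k\,(B_k-B_j)\in\R^{n\times n}.
\end{equation}
Call $j$ a \emph{bottom action} if each of B's other actions strictly dominates it.

\begin{proposition}[Reduction to self-play]\label{prop:reduce}
Let $w=\sum_kA_k\ln(y_k/y_j)$. Along every orbit,
\begin{equation}\label{eq:forced}
\tfrac{d}{dt}\ln x\equiv w+(\ln y_j)A\one,\qquad \dot w=C_j\ln x .
\end{equation}
If $j$ is a bottom action, then $\frac{d}{dt}\ln(y_j/y_k)\ge\delta$ for all $k\ne j$, where
\begin{equation}\label{eq:delta}
\delta=n\ln n\,\min_{k\ne j,\;i}(B_{ki}-B_{ji})>0 .
\end{equation}
In that case B settles on $j$ from every prior, and $\ln y_j=O(e^{-\delta t})$.
\end{proposition}

\begin{proof}
We have $A\ln y=w+(\ln y_j)A\one$ and $\frac{d}{dt}\ln(y_k/y_j)=(B_k-B_j)\ln x$, which give \eqref{eq:forced}. The rate bound follows from $-\sum_i\ln x_i\ge n\ln n$, as in Corollary~II.2 of Ref.~\onlinecite{RAH}.
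\end{proof}

As B settles on $j$, the forcing term in \eqref{eq:forced} vanishes. What remains is the \emph{self-play equation}
\begin{equation}\label{eq:self}
\tfrac{d^2}{dt^2}\ln x\equiv C\ln x,
\end{equation}
with $C=C_j$. The agent plays a symmetric game against its own strategy, and fitness sets its acceleration. Its momentum $w$ is stored in the log-odds of B's eliminated actions. The column $A_j$, which lists A's payoffs against the action that B actually plays, does not appear in $C_j$.

Second-order replicator dynamics with linear fitness were introduced by Laraki and Mertikopoulos~\cite{LM}, who build the higher order into the learning rule. Here it emerges from a first-order rule. Nor does it require dominance, as the next result shows.

\begin{proposition}[Mixed play settles the larger agent]\label{prop:nonsquare}
For almost every $n\times m$ game with $n<m$, B settles exponentially fast along every orbit on which A's log-odds are bounded for $t\ge0$.
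\end{proposition}

\begin{proof}
Almost every $B$ has distinct rows, is injective, and does not have $\one$ in its range. Each matrix $B-\one B_j$ is then injective. For almost every $A$, the solutions of $A(B-\one B_j)p\equiv0$ therefore form a line, which meets each hyperplane $\{(B_k-B_j)p=0\}$, $k\neq j$, only at the origin. Hence $AD(p)\equiv0$ has finitely many solutions in the simplex, each with a unique worst reply.

If A's log-odds are bounded, then $\ln y$ has bounded derivative, so A's log-odds have bounded second derivative. Their first derivative is then bounded too. By Lemma~\ref{lem:state}, $AD(U)$ is bounded modulo $\one$, so every limit point of $U/L$ solves $AD(p)\equiv0$. The set of limit points is connected, hence a single point, and Lemma~\ref{lem:state} applies.
\end{proof}

\subsection{Realisation in Dominance-Solvable Games}

Call $C\in\R^{n\times n}$ \emph{non-degenerate} if it maps $\R^n$ onto $\R^n/\R\one$. Call a game a \emph{ladder} if B's actions are totally ordered by strict dominance and A has a unique best reply to the top one. A ladder is solved by two rounds of strict dominance. Distances between strategies of A are measured below in log-odds.

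\begin{theorem}[Realisation]\label{thm:real}
Let $C\in\R^{n\times n}$ be non-degenerate. There is an $n\times(n+1)$ ladder whose bottom action has self-play matrix $\equiv C$, with the following properties.
\begin{enumerate}
\item[(i)] Along every orbit, B settles on the bottom action, and the distance from $x(t)$ to some solution of \eqref{eq:self} tends to zero.
\item[(ii)] Every solution of \eqref{eq:self} is approached in this way by some orbit. If the solution has bounded log-odds and velocity for $t\ge0$, the orbit can be chosen to stay within any prescribed distance of it for all $t\ge0$.
\end{enumerate}
Suppose further that $n=2$, or that $n=3$ and the form $\ell^\top C\ell$ takes both signs on $\one^\perp$. Then the ladder can be chosen to be of common interest, and it can also be chosen to be zero-sum.
\end{theorem}

\begin{proof}
Number B's actions $0,\dots,n$ from the bottom, and put $b_k=(B_k-B_0)^\top$. We first construct ladders with $\sum_{k\ge1}A_kb_k^\top\equiv C$ and with the rate $\delta$ of \eqref{eq:delta} as large as we please.

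\emph{General ladders.} Take $B_0=0$, $A_0=0$ and linearly independent vectors $0<b_1<\dots<b_n$, ordered entrywise. Put $A_k=Cb_k^*$, where $(b_k^*)$ is the dual basis. Since $C$ is non-degenerate, a generic choice gives $A_n$ distinct entries. Multiplying every $b_k$ by a large constant makes $\delta$ large.

\emph{Common-interest ladders.} We claim that there are a positive vector $\beta$ with distinct entries, vectors $g,\alpha$ and a scalar $\mu$ such that
\begin{equation}\label{eq:decomp}
C\equiv gg^\top+\mu\,\beta\one^\top+\alpha\beta^\top .
\end{equation}
If $n=2$, any such $\beta$ forms a basis with $\one$. Then $C\equiv\beta f^\top$ for some $f$, and expanding $f$ in this basis gives \eqref{eq:decomp} with $g=0$.

If $n=3$, choose a generic $\ell\perp\one$ with $\ell^\top C\ell>0$. Let $\beta$ be $\one$ plus a small non-zero multiple of the cross product $\one\times\ell$, so that $\one$ and $\beta$ span $\ell^\perp$. Put $g_0=C^\top\ell/\sqrt{\ell^\top C\ell}$. Then $\ell^\top(C-g_0g_0^\top)=0$, so $C\equiv g_0g_0^\top+\beta f^\top$ for some $f$. Since $\ell^\top g_0\ne0$, we can write $f=\nu g_0+\mu\one+\nu'\beta$. Now \eqref{eq:decomp} holds with $g=g_0+\nu\beta$ and a suitable $\alpha$.

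Let $\sigma\in\R^n$ be a unit vector orthogonal to $\one$, with strictly increasing entries. Let $\sigma'$ be a unit vector orthogonal to $\one$ and $\sigma$ if $n=3$, and zero if $n=2$. For parameters $\lambda,T>0$, set $h=\lambda\beta+(\mu/\lambda)\one$ and
\begin{align*}
A_k&=\frac{\alpha-\lambda^2\beta}{nT}+\sigma_kh+\sigma'_kg\qquad(1\le k\le n),\\
A_0&=\frac{\alpha-\lambda^2\beta}{nT}-T\beta,\qquad B=A^\top .
\end{align*}
Then $b_k=T\beta+\sigma_kh+\sigma_k'g$, and orthogonality gives
\[
\sum_{k\ge1}A_kb_k^\top=(\alpha-\lambda^2\beta)\beta^\top+hh^\top+gg^\top .
\]
This is $\equiv C$ by \eqref{eq:decomp}, because $hh^\top\equiv\lambda^2\beta\beta^\top+\mu\beta\one^\top$. Take $\lambda$ large and then $T$ large. Then $0<b_1<\dots<b_n$, the entries of $A_n$ are distinct, and $\delta$ is large. For a zero-sum ladder, apply this construction to $-C$ and then negate A's payoffs.

\emph{Asymptotics.} Let $Y=(\ln x,w)$, with both components taken modulo $\one$. Written for $Y$, Eq.~\eqref{eq:self} has a global Lipschitz constant $\Lambda$ that depends only on $C$. Choose the ladder with $\delta>\Lambda$. Put $\rho_k=\ln(y_0/y_k)$, so that $w=-\sum_{k\ge1}A_k\rho_k$ and $|\ln y_0|\le\sum_{k\ge1}e^{-\rho_k}$. Suppose that an orbit $Y$ and a solution $\bar Y$ of \eqref{eq:self} agree at time $N$. Gronwall's inequality gives, for $t\le N$,
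\begin{equation}\label{eq:gron}
|Y(t)-\bar Y(t)|\le K\int_t^Ne^{\Lambda(s-t)}|\ln y_0(s)|\,ds .
\end{equation}
For a fixed orbit the right side is $O(e^{-\delta t})$, uniformly in $N$. Letting $N\to\infty$ along a subsequence proves (i).

For (ii), fix $\bar Y$. By non-degeneracy $A_1,\dots,A_n$ span $\R^n/\R\one$, so we can choose $\bar\rho(0)$ to reproduce $\bar w(0)$. Continue it by $\dot{\bar\rho}_k=-b_k^\top\ln\bar x\ge\delta$, and put $\gamma(t)=\min_k\bar\rho_k(t)$. Consider the orbit that passes through $(\bar x(N),\bar\rho(N))$ at time $N$. As long as $\|\rho-\bar\rho\|_\infty\le1$ on $[t,N]$, Eq.~\eqref{eq:gron} and one further integration give
\[
|Y(t)-\bar Y(t)|+\|\rho(t)-\bar\rho(t)\|_\infty\le K'e^{-\gamma(t)},
\]
where $K'$ depends only on the game. By continuity this bound holds at every $t\le N$ with $K'e^{-\gamma(t)}<1$. A limit of these orbits as $N\to\infty$ is the required one.

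Finally, if $\bar Y$ is bounded, let $p$ be a limit point of the time averages of $-\ln\bar x$. Then $p>0$ and $Cp\equiv0$. Adding a multiple of the positive vector $(b_k^\top p)_k$ to $\bar\rho(0)$ leaves $\bar w(0)$ unchanged modulo $\one$, and makes $\gamma(0)$ as large as we please.
\end{proof}

\section{Classification of Games with a Two-Action Agent}\label{sec:two}

We now take $n=2$. We first solve the self-play equation (\S\ref{sec:osc}), and then determine whether, and where, the opponent settles (\S\ref{sec:class}).

\subsection{The Self-Play Oscillator}\label{sec:osc}

Let $v=\ln(x_1/x_2)$, and let $a\in\R^m$ be the first row of $A$ minus the second. From now on in this section, $w$ denotes the scalar $\sum_ka_k\ln(y_k/y_j)$. Equation~\eqref{eq:forced} becomes
\begin{equation}\label{eq:osc}
\dot v=w+\varepsilon(t),\qquad\dot w=f(v):=c_1\ln x_1+c_2\ln x_2,
\end{equation}
where $\varepsilon=(\sum_ka_k)\ln y_j$ and
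\begin{equation}\label{eq:c}
c_i=\sum_ka_k(B_{ki}-B_{ji}).
\end{equation}
Since $f'=c_1x_2-c_2x_1$, the force has a unique zero $v^*$ when $c_1c_2<0$. The energy $H=\frac12w^2-\int^vf$ satisfies $\dot H=-f(v)\varepsilon$.

\begin{lemma}[Asymptotics of the oscillator]\label{lem:osc}
Suppose that $\varepsilon(t)$ decays exponentially.
\begin{enumerate}
\item[(i)] If $c_1<0<c_2$, then $v-\bar v\to0$ for a periodic, possibly constant, solution of $\ddot{\bar v}=f(\bar v)$.
\item[(ii)] If $c_1>0>c_2$, then $(v,w)\to(v^*,0)$ or $|v|\to\infty$.
\item[(iii)] If $c_1c_2\ge0$, then $v$ converges in $[-\infty,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $f'$ lies between two negative constants. Normalised to vanish at $(v^*,0)$, the energy is comparable to $(v-v^*)^2+w^2$, and $|\dot H|\le K(1+H)|\varepsilon|$. So $H$ converges exponentially fast. If its limit is zero, then $(v,w)\to(v^*,0)$. Otherwise use action-angle coordinates near the limiting closed level curve. The angular velocity converges exponentially fast, which gives an asymptotic phase.

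(ii) Now $f'\ge c$ for some $c>0$. With $d=v-v^*$,
\[
\tfrac{d}{dt}(d\,w)\ge\tfrac12w^2+cd^2-\tfrac12\varepsilon^2 .
\]
If $d\,w$ is bounded above, then $d^2+w^2$ is integrable. So is its derivative, and hence it tends to zero. Otherwise $d\,w\to\infty$. Then $d$ and $w$ eventually share a fixed sign and $|w|$ increases, so $|d|\to\infty$.

(iii) The force does not change sign, so $w$ is monotone and eventually does not change sign. Hence $v-\int_0^t\varepsilon$ is eventually monotone.
\end{proof}

\begin{corollary}[No chaos with two actions]\label{cor:nochaos}
In every $2\times m$ game in which B has a bottom action, A's strategy converges or is asymptotically periodic along every orbit.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:reduce} with Lemma~\ref{lem:osc}.
\end{proof}

\subsection{The Four Classes}\label{sec:class}

Without a bottom action, B's favoured action may change repeatedly. The outcome is decided by the share $\theta=U_1/L$ of cumulative surprisal carried by A's first action, and by the \emph{incentive function}
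\begin{equation}\label{eq:phi}
\varphi(\theta)=a^\top D(\theta,1-\theta),\qquad0\le\theta\le1 .
\end{equation}
We abbreviate $(\theta,1-\theta)$ to $\theta$ when speaking of worst replies. The function $\varphi$ is piecewise linear. It is convex if $\sum_ka_k\ge0$ and concave otherwise. Where $j$ is a worst reply, $\varphi=c_1\theta+c_2(1-\theta)$ with the coefficients \eqref{eq:c}.

\begin{definition}[Regular games]
A $2\times m$ game is \emph{regular} if $\varphi(0)\varphi(1)\ne0$ and B's worst reply is unique at $\theta=0$, at $\theta=1$, and at every zero of $\varphi$.
\end{definition}

In a regular game each zero lies inside a linear piece of non-zero slope, so there are at most two zeros, and regularity is an open condition. For $m\ge3$ it holds almost everywhere. Indeed, for almost every $B$ the worst reply is tied at only finitely many $\theta$, all interior, and $D\ne0$ at these points and at the endpoints. Almost every $a$ is orthogonal to none of these finitely many vectors.

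\begin{theorem}[Long-run behaviour in regular $2\times m$ games]\label{thm:class}
In a regular game, $\theta(t)$ converges along every orbit to a limit $\theta^*$, and B settles on its worst reply $j$ to $\theta^*$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] Either $\theta^*=0$, $\varphi(0)<0$ and A settles on its first action, or $\theta^*=1$, $\varphi(1)>0$ and A settles on its second.
\item[(b)] $\theta^*$ is a zero at which $\varphi$ decreases, and $v-\bar v\to0$ for a periodic, possibly constant, solution of $\ddot{\bar v}=f(\bar v)$.
\item[(c)] $\theta^*$ is a zero at which $\varphi$ increases, and $v\to v^*$.
\end{enumerate}
Each value of $\theta^*$ allowed by (a) or (b) is attained on a non-empty open set of priors. The priors that lead to (c), or to (b) with constant $\bar v$, form a set of measure zero.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{apx} contains the full proof. The pair $(\theta,v/L)$ obeys a planar system, up to an error that tends to zero. Although the flow \eqref{eq:log} preserves volume, the rescaling by $L$ makes this planar system dissipative. It has an explicit Lyapunov function, which forces $\theta$ to converge. Lemma~\ref{lem:state} then makes B settle, and Lemma~\ref{lem:osc} describes A. The exceptional priors are null because their volume is preserved whilst their images become exponentially thin.
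\end{proof}

\begin{corollary}[Taxonomy]\label{cor:tax}
Every regular game belongs to one of four classes.
\begin{enumerate}
\item \textbf{Convergent} ($\varphi$ has no zero). All orbits converge to the same pure profile.
\item \textbf{Bistable} (one zero, at which $\varphi$ increases). Almost every orbit converges to one of two pure profiles, each of which attracts a non-empty open set.
\item \textbf{Cyclic} (one zero, at which $\varphi$ decreases). B settles on the same action from every prior. From almost every prior, A approaches a non-constant periodic motion.
\item \textbf{Mixed} (two zeros). Almost every orbit either converges to one particular pure profile, or has B settle whilst A approaches a non-constant periodic motion. Both outcomes have positive measure.
\end{enumerate}
\end{corollary}

\begin{proof}
Read off the values of $\theta^*$ that Theorem~\ref{thm:class} allows for each sign pattern of $\varphi$. With two zeros, $\varphi$ decreases at one and increases at the other. It has the same sign at both endpoints, so exactly one endpoint qualifies under (a).
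\end{proof}

All four classes occur for $m=3$. Let $B$ have rows $(1,-1)$, $(-1,1)$ and $(1,1)$. The choices $a=(1,1,1)$, $(1,-1,1/4)$, $(-1,1,1/4)$ and $(2,2,-1)$ give the four classes in the order listed.

\begin{remark}[Cycling under common interest]\label{rem:example}
Let $B=A^\top$, with
\[
A=\begin{pmatrix}7&8&10\\0&6&11\end{pmatrix}.
\]
B's third action is strictly dominant, and the linear model carries every interior orbit to the payoff $11$. Under \eqref{eq:rep}, B settles on its first action. Here $a=(7,2,-1)$ and $(c_1,c_2)=(-1,1)$, so $\varphi=1-2\theta$ and $f(v)=-v$. Therefore
\[
v(t)=r\cos(t-t_0)+o(1),
\]
with $r>0$ for almost every prior. Faced with a sure choice between $7$ and $0$, the agent oscillates for ever. All nearby games are also cyclic. The limiting cycles in this example are isochronous, like those of Matching Pennies in Ref.~\onlinecite{RAH}, although the two agents have identical payoffs.
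\end{remark}

\begin{remark}[The $2\times2$ case is exceptional]
If $m=2$ and no entry of $a$ is zero, then $\varphi$ vanishes only where B's two actions tie. The games with an interior rest point that are classified in Ref.~\onlinecite{RAH} are therefore not regular. Their cycles, in which both agents keep mixing, have no counterpart in a regular game.
\end{remark}

Reductions to the plane have precedents under linear fitness. Berger~\cite{Berger} used one to prove the convergence of fictitious play in non-degenerate $2\times m$ games. Hofbauer, Sorin and Viossat~\cite{HSV} related time averages of the replicator equation to best-reply dynamics, and Hirota~\cite{Hirota} works with an envelope of payoff lines evaluated at an empirical frequency. In Theorem~\ref{thm:class} the averaged quantity is surprisal, and the opponent follows its worst reply to that average.

\section{Chaos with Three Actions}\label{sec:chaos}

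Corollary~\ref{cor:nochaos} fails as soon as the agent has a third action.

\begin{theorem}[Arbitrary itineraries against a settled opponent]\label{thm:chaos}
For every $\epsilon>0$ there are a common-interest $3\times4$ ladder and a zero-sum $3\times4$ ladder with the following properties. B settles on its bottom action from every prior. For every sequence $\omega_0,\omega_1,\ldots\in\{0,1\}$, there is a prior from which A's log-odds stay bounded for $t\ge0$ and
\[
|x_1(4\pi k)-\omega_k|<\epsilon\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:real}, it suffices to find a non-degenerate $C$ that is indefinite on $\one^\perp$, and for which \eqref{eq:self} has solutions with these itineraries and with bounded log-odds and velocity.

\textbf{Step 1: The matrix.} Use the coordinates $v=\frac12\ln(x_2x_3/x_1^2)$ and $q=\frac12\ln(x_2/x_3)$, so that $x_1=(1+2e^v\cosh q)^{-1}$. We will choose $G$ large, and then $R$ large. Put $g=G/4\pi^2$ and $\kappa=\sqrt{R/2}/2\pi$, and consider
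\begin{equation}\label{eq:three}
\ddot v=-\frac gR\,v+R^2q+\kappa\ln x_1,\qquad\ddot q=-q .
\end{equation}
The right sides are independent linear forms in $\ln x$, so \eqref{eq:three} is a self-play equation with non-degenerate $C$. A vector $\ell\perp\one$ can be written as $(-\frac23v,\frac13v+q,\frac13v-q)$, and then
\[
\ell^\top C\ell=-\tfrac23\big(\tfrac gR+\tfrac23\kappa\big)v^2+\tfrac23R^2vq-2q^2 .
\]
This form is indefinite for large $R$.

Take $q=-(R-g)R^{-2}\cos t$ and put $v=V-R(1-\cos t)$. Equation~\eqref{eq:three} reduces to the $2\pi$-periodic equation
\begin{equation}\label{eq:V}
\ddot V=g-\frac gRV-\kappa\ln\!\big(1+2e^{V-R(1-\cos t)}\cosh q\big).
\end{equation}

\textbf{Step 2: A kicked limit.} Let the data $(V,\dot V)$ at $t=-\pi$ range over a compact set, and consider $t\in[-\pi,\pi]$. For large $R$, the inequality $\ddot V+(g/R)V\le g$ bounds $V$ from above, uniformly in $R$. The last term of \eqref{eq:V} is therefore at most $K\sqrt R\,e^{-2Rt^2/\pi^2}$ in absolute value. Its integral is bounded, so $V$ and $\dot V$ are uniformly bounded. Substituting $t=\tau\sqrt{2/R}$ and using dominated convergence, we see that this term acts in the limit as a single impulse $-\Phi(V(0))/2\pi$ at $t=0$, where
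\[
\Phi(V)=\int_{-\infty}^\infty\ln\big(1+2e^{V-\tau^2}\big)\,d\tau .
\]
The convergence is uniform over the compact set. The function $\Phi$ is an increasing homeomorphism of $\R$ onto $(0,\infty)$, and $\Phi(V)\sim\frac43V^{3/2}$ as $V\to\infty$.

At time $(2k-1)\pi$, draw the parabola of acceleration $g$ tangent to the solution. Let $p_k$ and $V_k$ be its values at times $2\pi(k-1)$ and $2\pi k$. These are affine coordinates for $(V,\dot V)$, in which the period map is
\begin{equation}\label{eq:map}
\begin{aligned}
p_{k+1}&=V_k+e_k,\\
V_{k+1}&=2V_k-p_k+G-\Phi(V_k)+e_k' .
\end{aligned}
\end{equation}
The errors $e_k$ and $e_k'$ are continuous functions of $(p_k,V_k)$. Given $G$, we choose $R$ so large that $|e_k|$, $|e_k'|$ and $|V(2\pi k)-V_k|$ are at most $1$ whenever $|p_k|,|V_k|\le2G$.

\textbf{Step 3: Itineraries.} Call the index $2k$ \emph{low} if $k\ge0$ and $\omega_k=1$, and call every other integer \emph{high}. No two low indices are adjacent. Let $I_k=[-G,-G/4]$ for low $k$, and $I_k=[\sqrt G,G/10]$ for high $k$. Consider the set of all sequences with $V_k\in I_k$ and $p_{k+1}\in I_k+[-1,1]$. It is convex, and compact in the product topology. Define a continuous map on it by replacing $p_{k+1}$ with $V_k+e_k$, and $V_k$ with
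\[
\begin{cases}
\frac12\big(p_k+V_{k+1}-G+\Phi(V_k)-e_k'\big),&k\text{ low},\\[2pt]
\Phi^{-1}\big(G+2V_k-p_k-V_{k+1}+e_k'\big),&k\text{ high}.
\end{cases}
\]
For large $G$ this maps the set into itself. If $k$ is low, both neighbours are high and $\Phi(V_k)\le1$, so the new value lies in $[-G/2-1,-2G/5+2]\subset I_k$. If $k$ is high, the argument of $\Phi^{-1}$ lies in $[G/2,4G]$. The new value then lies in $I_k$, because $\Phi(\sqrt G)<G/2$ and $\Phi(G/10)>4G$.

By the Schauder--Tychonoff theorem the map has a fixed point. A fixed point solves \eqref{eq:map}, and so gives a solution of \eqref{eq:V} with $V$ and $\dot V$ bounded. We have $v(2\pi k)=V(2\pi k)$, which is at least $\sqrt G-1$ for high $k$ and at most $-G/4+1$ for low $k$. For large $G$, the probability $x_1(2\pi k)$ is accordingly within $\epsilon/2$ of $0$ or of $1$. The choices of $G$ and $R$ do not depend on $\omega$.
\end{proof}

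The limiting map in Step 2 is a relative of the bouncing-ball map~\cite{Holmes}, and Step 3 is an argument of anti-integrable type in the sense of Aubry and Abramovici~\cite{AA}. Chaos in the linear model was found numerically by Sato, Akiyama and Farmer~\cite{SAF} in Rock--Paper--Scissors, where both agents keep moving and no action is dominated. In the games of Theorem~\ref{thm:chaos}, the linear model converges from every interior prior.

\section{Conclusion}

The inversion of dominance cannot be iterated. An eliminated strategy has a diverging log-probability, and through it the agent's own history re-enters its fitness. Against a settled opponent, the agent follows a second-order equation that does not involve its payoffs against the opponent's chosen action.

For a two-action agent in a regular game, the possible outcomes are a pure profile, a periodic motion against a settled opponent, or, on a null set of priors, a constant mixture against a settled opponent (Theorem~\ref{thm:class}). Cycling from almost every prior occurs on an open set of games, which includes dominance-solvable games of common interest. Against an opponent with a bottom action, three is the least number of actions with which the agent can be chaotic (Corollary~\ref{cor:nochaos} and Theorem~\ref{thm:chaos}).

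Two limitations remain. The classification omits a null set of irregular games when $m\ge3$. The chaotic games are specially constructed, and we do not show that their chaotic orbits have positive measure or survive arbitrary perturbations of the payoffs.

\appendix

\section{Proof of Theorem~\ref{thm:class}}\label{apx}

We use two standard facts about an equation $\dot Y=\mathcal X(Y)+\eta(t)$ with $\mathcal X$ locally Lipschitz. First, if $\eta\to0$, then the limit set of a bounded solution is compact, connected and invariant under the flow of $\mathcal X$~\cite{Markus}. Second, an asymptotically stable rest point of $\mathcal X$ is totally stable~\cite{Hahn}: a solution stays in any given neighbourhood of it, provided that it starts close enough and $\sup|\eta|$ is small enough. We write $\xi_\pm=\max(\pm\xi,0)$.

\textbf{Step 1: Reduction to the plane.} The surprisals $-\ln x_1$ and $-\ln x_2$ exceed $v_-$ and $v_+$, respectively, by at most $\ln2$. Lemma~\ref{lem:state} gives $\dot v=a^\top\ln y=-L\varphi(\theta)+O(1)$. Put $\xi=v/L$. Since $\dot L\ge|v|$, we have $\xi\dot\xi\le K|\xi|-|\xi|^3$, so $\xi$ is bounded. Differentiating $\theta$ and $\xi$ now gives
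\begin{equation}\label{eq:plane}
\begin{aligned}
\dot\theta&=(1-\theta)\xi_--\theta\xi_++O(1/L),\\
\dot\xi&=-\varphi(\theta)-\xi|\xi|+O(1/L).
\end{aligned}
\end{equation}
The errors tend to zero, because $L$ grows at least linearly. Let $\mathcal X$ be the field \eqref{eq:plane} without them, on the strip $0\le\theta\le1$. It has finitely many rest points:
\begin{itemize}
\item $(\theta^*,0)$, for each zero $\theta^*$ of $\varphi$;
\item $(0,\sqrt{-\varphi(0)})$, if $\varphi(0)<0$;
\item $(1,-\sqrt{\varphi(1)})$, if $\varphi(1)>0$.
\end{itemize}

\textbf{Step 2: A Lyapunov function.} Define the $C^1$ function
\[
E=\tfrac12\big(\theta\xi_+^2+(1-\theta)\xi_-^2\big)-\int_0^\theta\varphi .
\]
Computing separately for each sign of $\xi$ shows that, along $\mathcal X$,
\begin{equation}\label{eq:Edot}
\dot E=-\tfrac32\big(\theta\xi_+^3+(1-\theta)\xi_-^3\big)\le0 .
\end{equation}

A bounded complete orbit of $\mathcal X$ on which $E$ is constant is a rest point. Indeed, \eqref{eq:Edot} gives $\theta\xi_+=(1-\theta)\xi_-=0$ along it, so $\theta$ is constant. If $0<\theta<1$, then $\xi=0$. If $\theta=0$, then $\xi$ is a bounded, non-negative, complete solution of $\dot\xi=-\varphi(0)-\xi^2$. This scalar equation has at most one non-negative rest point, so $\xi$ is constant. The case $\theta=1$ is symmetric.

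\textbf{Step 3: Convergence of $(\theta,\xi)$.} Along an orbit of the game, $\dot E\le o(1)$. Suppose that $E$ does not converge. Choose an interval $[E_1,E_2]$, with $E_1<E_2$, that lies strictly between its lower and upper limits and contains no value taken by $E$ at a rest point. Then $E$ climbs through this interval infinitely often, and the durations of the climbs tend to infinity. A subsequence of these orbit segments converges, locally uniformly, to a bounded forward orbit of $\mathcal X$ on which $E_1\le E\le E_2$. The function $E$ is constant on the limit set of that orbit. By Step 2 the limit set consists of rest points, which contradicts the choice of the interval.

Hence $E$ converges. The limit set of $(\theta,\xi)$ is then a connected invariant set on which $E$ is constant. By Step 2 it is a single rest point.

\textbf{Step 4: The three cases.} By regularity the limit $\theta^*$ has a unique worst reply $j$. By Lemma~\ref{lem:state}, B settles on $j$ and the forcing $\varepsilon$ in \eqref{eq:osc} decays exponentially.

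If $\theta^*$ is an endpoint, then $\xi$ has a non-zero limit, so $v=L\xi\to\pm\infty$. This is case (a). Otherwise
\[
c_1\theta^*+c_2(1-\theta^*)=0,\qquad\varphi'(\theta^*)=c_1-c_2 .
\]
If $\varphi'(\theta^*)<0$, then $c_1<0<c_2$, and Lemma~\ref{lem:osc}(i) gives case (b). If $\varphi'(\theta^*)>0$, then Lemma~\ref{lem:osc}(ii) applies. The alternative $|v|\to\infty$ is impossible, since it would send $\theta$ to $0$ or $1$. This gives case (c).

\textbf{Step 5: Open basins.} The rest points of $\mathcal X$ in case (a) are linearly stable. Those in case (b) are strict local minima of $E$, and so are asymptotically stable by Step 2 and LaSalle's principle.

Let $(\theta^*,\xi^*)$ be one of these rest points, and take $U(0)=L_0(\theta^*,1-\theta^*)+\one$. Consider the priors with
\[
|v(0)-L_0\xi^*|<1,\qquad y(0)\propto\exp(r-BU(0)),
\]
where $\|r\|_\infty<1$. They form an open set. By Lemma~\ref{lem:state}, the errors in \eqref{eq:plane} are $O(1/L_0)$ near the rest point, uniformly over these priors and in time. For large $L_0$, total stability confines $(\theta,\xi)$ to a neighbourhood that contains no other rest point. By Step 3 it converges to $(\theta^*,\xi^*)$. The limit does not depend on the choice of $U(0)$, because $L\to\infty$.

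\textbf{Step 6: The exceptional priors.} Fix a zero $\theta^*$ of $\varphi$, with worst reply $j$. Since $(c_1,c_2)\ne0$, the momentum $w$ is a non-zero linear form in B's log-odds. Complete $(v,w)$ to linear coordinates $(v,w,\zeta)$ on the space of log-odds, with $\zeta\in\R^{m-2}$. The flow preserves Lebesgue measure in these coordinates.

For an exceptional prior with limit $\theta^*$, we have $(v,w)\to(v^*,0)$. Since $\dot H=-f\varepsilon$, the energy tends exponentially fast to its value $H^*$ at that point. Also $\dot\zeta$ is bounded, because $v$ is. These priors are therefore covered by the sets $S_K$, $K\in\mathbb N$, of priors that satisfy, for all $t\ge K$,
\[
|v|,|w|\le K,\qquad|\zeta|\le Kt,\qquad|H-H^*|\le Ke^{-t/K}.
\]
For fixed $v$, the last inequality confines $w$ to a set of length $O(e^{-t/2K})$. The image of $S_K$ at time $t$ thus has measure $O(t^{m-2}e^{-t/2K})$, which tends to zero. Since the flow preserves measure, every $S_K$ is null. \qed

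\end{document}
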